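\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sB}{\mathsf{B}}

\title{Stochastic Maximum Principles for Fractional Backward Stochastic Evolution Equations in Hilbert Spaces: A Transition at Order One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
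\maketitle

\begin{abstract}
We prove a stochastic maximum principle (SMP) for fractional backward stochastic evolution equations (FBSEEs) in Hilbert spaces. The coefficients are deterministic and $C^1$ in the state, with standard growth, and the control set is any separable metric space. We take the second unknown $z$ to be minus the volatility of the state. This formulation contains every solution of the equation of Asadzade and Mahmudov, which, as we show, forces $z=0$. For orders $\alpha>1/2$, under a weighted integrability condition on the terminal value, the SMP has the classical form. The main result concerns $0<\alpha\le 1/2$, where the kernel is not square integrable. There we assume that the coefficients depend on $z$ only in directions in which the control can change the drift, and we prove that these components of $z$ act as a free control. Consequently an optimal triple maximizes the Hamiltonian jointly in $z$ and the control, and the stochastic integral in the adjoint equation vanishes. A finite-dimensional linear-quadratic (LQ) problem shows that the threshold $1/2$ is sharp and exhibits further thresholds at $1/4,1/6,\dots$
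\end{abstract}

\noindent\textbf{Keywords:} Stochastic maximum principle, fractional backward equation, singular kernel, relaxation.

\noindent\textbf{Mathematics Subject Classification (MSC 2020):} 93E20, 49K45, 60H20.

\section{Introduction}

Backward equations entered stochastic control as adjoint equations, notably in the work of Bismut \cite{Bismut}. After Pardoux and Peng \cite{PP} solved nonlinear backward stochastic differential equations, these were also studied as controlled systems. Maximum principles for them were obtained by Peng \cite{Peng} and by Dokuchaev and Zhou \cite{DZ}, and relaxed controls were considered by Bahlali \cite{Bahlali}. In Hilbert spaces, Hu and Peng \cite{HP} constructed mild solutions, and Mahmudov and McKibben \cite{MM} treated the control problem.

Systems with memory lead to Volterra equations. For controlled forward-backward stochastic Volterra equations, Shi, Wang and Yong \cite{SWY} used convex variations, and Wang and Zhang \cite{WZhang} gave first-order conditions for closed control regions. Wang and Yong \cite{WY} developed spike variations for forward equations. Forward control systems with singular kernels were treated by Lin and Yong \cite{LinY} in the deterministic case, and by Hamaguchi \cite{Ham} and Wang and Zheng \cite{WZheng} in the stochastic case. Fractional backward equations with a two-parameter integrand $z(t,s)$ appear in \cite{MA,WZheng}.

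The work closest to ours is that of Asadzade and Mahmudov \cite{AM}. Their Theorem 3.3 states an SMP for FBSEEs of order $\alpha\in(\frac12,1)$ with a one-parameter process $z$. The restriction on $\alpha$ makes the kernel square integrable, which is what gives a meaning to the stochastic integrals in the state and adjoint equations. This paper asks what the SMP becomes when the restriction is removed.

The state equation first needs a repair, because every solution of the equation in \cite{AM} has $z=0$ (Proposition \ref{p:rigid}). We keep the conditional expectation of that equation and define $z$ as minus the volatility of $x$. This retains all solutions of the original equation and makes sense for every $\alpha$. It is a singular analogue of the Volterra equations with diagonal dependence studied by Wang and Yong \cite{HWY} and by Hern\'andez and Possama\"i \cite{HPo}.

Our main result is Theorem \ref{t:smp}, proved under Assumptions \ref{a:1} and \ref{a:2}. For $\alpha>\frac12$, and a terminal value with a weighted integrability property, it gives the SMP of \cite{AM} with a corrected adjoint equation and with no differentiability in the control. For $\alpha\le\frac12$ we assume a spanning condition: the coefficients depend on $z$ only in directions in which the control can change the drift. The conclusion is then stronger than the classical one:
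\[
\Ham(t,x^0_t,z^0_t,u^0_t,\psi_t)=\max_{z,\,v}\ \Ham(t,x^0_t,z,v,\psi_t).
\]
In particular $\Ham_z=0$ along an optimal triple, so the stochastic integral that would be undefined in the adjoint equation has zero integrand. We know of no earlier result of this form. The joint maximum condition fails in general for each $\alpha>\frac12$, and it also fails if the spanning condition is dropped.

The proof rests on Theorem \ref{t:free}. For $\alpha\le\frac12$ and data in a dense class, the relevant components of $z$ can be prescribed exactly by changing the control on an arbitrarily small set of times. Regarding $z$ as a control is a known device for ordinary backward equations \cite{KZ}, where the terminal condition then has to be enforced. Here no constraint is left. We use the classical rapid switching of controls \cite{Warga,LY} and an iteration in the spirit of Nash \cite{Nash}. The new ingredient is the corrector of Lemma \ref{l:step}, which correlates the control with the recent noise on many time scales and also works at $\alpha=\frac12$.

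Section 2 introduces the resolvent operators and the volatility. Section 3 contains the first variation formula, the construction for $\alpha\le\frac12$, and the SMP. Section 4 solves an LQ problem. A short conclusion follows.

\section{Preliminaries}

Let $H$ be a real separable Hilbert space and $B$ a $Q$-Wiener process on $[0,b]$, with augmented natural filtration $(\F_t)$. We put $\F_t=\F_0$ for $t<0$ and $\E_t=\E[\,\cdot\,|\F_t]$. Expanding $B$ in eigenvectors of $Q$, we identify the space $L_2^0$ of Hilbert--Schmidt integrands with $\ell^2(H)$. Thus $\int z\,dB=\sum_j\int z^j\,d\beta_j$ for independent Brownian motions $\beta_j$. Operators on $H$ act componentwise, and $y\otimes\mathbf e_j$ is the element whose only nonzero component is $y$, in position $j$.

We write $|\cdot|$ for the norms of $H$ and $L_2^0$, and $|\cdot|_2$ for the mean square norm. For a weight $\rho$, the space $L^2_\rho$ consists of the progressive processes with
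\[
\|f\|_\rho^2=\E\int_0^b\rho(t)|f_t|^2dt<\infty .
\]
For $\rho=1$ we write $L^2$ and $\|f\|$. Constants $C$ may change from line to line.

By martingale representation, each $\xi\in L^2(\Omega,\F_b;H)$ can be written uniquely as $\xi=\E\xi+\int_0^bD_s\xi\,dB_s$. The map $D$ is linear and bounded, so it commutes with Bochner integrals. For $f\in L^2$ we take $D_sf_r$ jointly measurable. It vanishes for $s>r$, and $\int_0^r|D_sf_r|_2^2\,ds\le|f_r|_2^2$.

\begin{definition}[\cite{Zhou}]
Let $A$ generate a $C_0$-semigroup $S$ on $H$, let $\alpha\in(0,1)$, and let $W_\alpha$ be the Wright probability density on $(0,\infty)$, whose moments are $\Gamma(1+n)/\Gamma(1+\alpha n)$. The \emph{fractional resolvent operators} are
\[
S_\alpha(t)=\int_0^\infty W_\alpha(r)S(t^\alpha r)\,dr,\qquad
P_\alpha(t)=\int_0^\infty\alpha rW_\alpha(r)S(t^\alpha r)\,dr .
\]
\end{definition}

Both families are strongly continuous on $[0,b]$ and bounded there by a constant $M$. Moreover $S_\alpha(0)=I$ and $P_\alpha(0)=I/\Gamma(\alpha)$. Set
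\[
k(t)=t^{\alpha-1},\qquad K(t)=k(t)P_\alpha(t),\qquad w(t)=\frac{(b-t)^{\alpha-1}}{\Gamma(\alpha)},\qquad\rho(t)=t^{-\nu}w(t).
\]
Here $\nu=0$ if $\alpha>\frac12$, and $\nu$ is any fixed number in $(1-2\alpha,1)$ if $\alpha\le\frac12$. Then $\rho$ and $k^2/\rho$ are integrable, and $1+w\le C\rho$. We fix $\xi\in L^2(\Omega,\F_b;H)$ and define
\begin{gather*}
\bar x_t=S_\alpha(b-t)\E_t\xi,\qquad q_t=S_\alpha(b-t)D_t\xi,\qquad X_0f=\E\int_0^bK(r)f_r\,dr,\\
(Xf)_t=\E_t\int_t^bK(r-t)f_r\,dr,\qquad(Zf)_t=\int_t^bK(r-t)D_tf_r\,dr .
\end{gather*}
Up to the factor $M$, the last two expressions are dominated in mean square by
\[
\mathcal M_1f(t)=\int_t^bk(r-t)|f_r|_2\,dr,\qquad \mathcal M_2f(t)=\int_t^bk(r-t)|D_tf_r|_2\,dr .
\]

\begin{lemma}\label{l:op}
The map $X_0:L^2_\rho\to H$ is bounded. Let $\rho_\beta=e^{\beta t}\rho$. There are constants $c_\beta$, tending to $0$ as $\beta\to\infty$, such that $\|\mathcal M_1f\|_{\rho_\beta}\le c_\beta\|f\|_{\rho_\beta}$. If $\alpha>\frac12$, the same holds for $\mathcal M_2$.
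\end{lemma}

\begin{proof}
The first claim follows from the integrability of $k^2/\rho$. Next, $\mathcal M_1f(t)^2\le C\int_t^bk(r-t)|f_r|_2^2\,dr$. Since $w$ increases and $e^{-x}\le x^{-\alpha/2}$,
\[
\int_0^r\rho_\beta(t)k(r-t)\,dt\le\beta^{-\alpha/2}e^{\beta r}w(r)\int_0^rt^{-\nu}(r-t)^{\alpha/2-1}dt\le C\beta^{-\alpha/2}\rho_\beta(r).
\]
Fubini's theorem gives the bound on $\mathcal M_1$. For $\alpha>\frac12$, integrate in $t$ the inequality
\[
\rho_\beta(t)\mathcal M_2f(t)^2\le\int_0^be^{-\beta\tau}k(\tau)^2d\tau\int_t^b\rho_\beta(r)|D_tf_r|_2^2\,dr.\qedhere
\]
\end{proof}

\begin{definition}
For $x\in L^2$ and $\delta\in(0,b]$ let
\[
\nabla^\delta x_s=\frac1\delta\int_s^{(s+\delta)\wedge b}D_sx_t\,dt .
\]
The \emph{volatility} $\nabla x=\nabla^0x$ is the limit of $\nabla^\delta x$ in $L^2$ as $\delta\downarrow0$, when this limit exists.
\end{definition}

Note that $\|\nabla^\delta x\|\le\delta^{-1/2}\|x\|$. If $dx=g\,dt+\varphi\,dB$ with $g,\varphi\in L^2$, then $\nabla x=\varphi$. The definition is a variant of the covariation by regularization of Russo and Vallois \cite{RV}.

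Put $K^0=K$ and $K^\delta(\tau)=\delta^{-1}\int_{(\tau-\delta)^+}^\tau K(r)\,dr$, and let $Z^\delta$ be the operator $Z$ with kernel $K^\delta$. For $\tau>0$ the map $\delta\mapsto K^\delta(\tau)$ is strongly continuous on $[0,b]$. Since $k$ decreases,
\begin{equation}\label{e:Kd}
\|K^\delta(\tau)\|\le Mk(\tau)/\alpha .
\end{equation}

\begin{lemma}\label{l:vol}
For $f\in L^2$ and $\delta>0$ we have $\nabla^\delta Xf=Z^\delta f$. If $\mathcal M_2f$ is square integrable, which is always the case for $\alpha>\frac12$, then $\nabla(\bar x+Xf)=q+Zf$.
\end{lemma}

\begin{proof}
For $s<t$ we have $D_s\bar x_t=S_\alpha(b-t)D_s\xi$ and $D_s(Xf)_t=\int_t^bK(r-t)D_sf_r\,dr$. Average in $t$, and use Fubini's theorem, \eqref{e:Kd} and dominated convergence.
\end{proof}

\section{Stochastic maximum principle}

Let $(U,d_U)$ be a separable metric space and $\alpha\in(0,1)$. We consider the controlled system
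\begin{equation}\label{e:state}
x_t=\E_t\Big[S_\alpha(b-t)\xi+\int_t^bK(s-t)\kappa(s,x_s,z_s,u_s)\,ds\Big],\qquad z=-\nabla x,
\end{equation}
and the cost functional of \cite{AM},
\begin{equation}\label{e:cost}
\J=h(x_0)+\E\int_0^bw(s)\,l(s,x_s,z_s,u_s)\,ds .
\end{equation}
In \cite{AM}, where $\alpha>\frac12$, the state equation is instead
\begin{equation}\label{e:AM}
x_t=S_\alpha(b-t)\xi+\int_t^bK(s-t)f_s\,ds+\int_t^bK(s-t)z_s\,dB_s,
\end{equation}
with $f_s=\kappa(s,x_s,z_s,u_s)$. The two equations are related as follows.

\begin{proposition}\label{p:rigid}
Let $\alpha\in(\frac12,1)$, and let $x,z,f\in L^2$ satisfy \eqref{e:AM} for a.e.\ $t$. Then $x=\bar x+Xf$ and $z=\nabla x=0$. In particular, square integrable solutions of \eqref{e:AM} solve \eqref{e:state}.
\end{proposition}

\begin{proof}
Conditioning on $\F_t$ gives $x=\bar x+Xf$. Applying $D_s$ with $s>t$ gives, almost everywhere,
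\[
-k(s-t)P_\alpha(s-t)z_s=S_\alpha(b-t)D_s\xi+\int_s^bK(r-t)D_sf_r\,dr .
\]
Fix $(s,\omega)$ outside a null set, and let $t\uparrow s$ through values for which this holds. Since $k(r-t)\le k(r-s)$, the right side tends to $q_s+(Zf)_s=\nabla x_s$. On the left, $k(s-t)\to\infty$ and $P_\alpha(s-t)z_s\to z_s/\Gamma(\alpha)$. Hence $z_s=0$, and then $\nabla x_s=0$.
\end{proof}

For example, if $A=0$ and $\kappa=0$, then \eqref{e:AM} has no solution unless $\xi$ is deterministic. For $\alpha=1$, where $K=S_\alpha=S$, the same computation gives $z=-\nabla x$. Thus \eqref{e:state} also extends the equations of \cite{HP,MM}.

Put $\Theta(t,v)=|\kappa(t,0,0,v)|^2+|l(t,0,0,v)|$. The following assumptions are in force throughout this section.

\begin{assumption}\label{a:1}
The maps $\kappa$ and $l$, from $[0,b]\times H\times L_2^0\times U$ to $H$ and $\R$ respectively, are Borel, continuous in $(x,z,v)$, and $C^1$ in $(x,z)$. They satisfy
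\[
\|\kappa_x\|+\|\kappa_z\|\le C,\qquad|l_x|+|l_z|\le C(1+|x|+|z|),
\]
and $\sup_t\Theta(t,v)<\infty$ for each $v\in U$. Also $h\in C^1(H;\R)$.
\end{assumption}

\begin{assumption}\label{a:2}\leavevmode
\begin{enumerate}
\item[(i)] If $\alpha>\frac12$, then $q\in L^2_w$. In this case we put $\Pi=I$.
\item[(ii)] If $\alpha\le\frac12$, there is a closed subspace $V\subset H$, with orthogonal projection $\Pi$, such that $\kappa$ and $l$ depend on $z$ only through $\Pi z$, and for a.e.\ $t$ and all $(x,z)$,
\begin{equation}\label{e:span}
V\subset\overline{\operatorname{span}}\{\kappa(t,x,z,v)-\kappa(t,x,z,v'):\ v,v'\in U\}.
\end{equation}
\end{enumerate}
\end{assumption}

Condition (i) is needed for the cost to be finite, already when $\kappa=0$ and $l=|z|^2$. Condition (ii) holds with $V=\{0\}$ if the coefficients do not depend on $z$. It holds with $V=H$ if $\kappa=\kappa_0(t,x,z)+v$ and the differences of points of $U\subset H$ span a dense subspace. Such a set $U$ may be compact, and for $H=\R$ two points suffice.

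Let $\Uad$ be the set of progressive $U$-valued processes with $\E\int_0^b\rho(t)\Theta(t,u_t)\,dt<\infty$. A triple $(x,z,u)$ is \emph{admissible} if $u\in\Uad$, if $x$ and $\Pi z$ belong to $L^2_\rho$, and if \eqref{e:state} holds, its first identity being required for a.e.\ $t$ and for $t=0$.

\paragraph{Problem A.} Minimize \eqref{e:cost} over all admissible triples.

\medskip
For $\alpha>\frac12$ each control determines exactly one admissible triple, as shown below. For $\alpha\le\frac12$ we make no such claim, and admissible triples are supplied by Theorem \ref{t:free}. In that range we compare Problem A with a problem in which the relation $z=-\nabla x$ is discarded.

\paragraph{Problem B ($\alpha\le\frac12$).} Minimize \eqref{e:cost}, with $\zeta$ in place of $z$, over all $u\in\Uad$ and $\zeta=\Pi\zeta\in L^2_\rho$, where $x=\bar x+X\kappa(\cdot,x,\zeta,u)$.

\medskip
The Hamiltonian is
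\[
\Ham(t,x,z,v,\psi)=\langle\kappa(t,x,z,v),\psi\rangle-w(t)\,l(t,x,z,v).
\]
Given $(x^0,z^0,u^0)$, we write $[s]$ for evaluation at $(s,x^0_s,z^0_s,u^0_s,\psi_s)$. The adjoint equation is
\begin{equation}\label{e:adj}
\psi_t=-K(t)^*h_x(x^0_0)+\int_0^tK(t-s)^*\Ham_x[s]\,ds-\int_0^tK(t-s)^*\Ham_z[s]\,dB_s .
\end{equation}

\subsection{Spike variations and the first variation formula}

We treat Problem A for $\alpha>\frac12$ and Problem B together, using the notation
\[
\begin{array}{lllll}
\alpha>\frac12:& y=(x,z),& c=u,& T=(X,-Z),&\bar y=(\bar x,-q);\\[2pt]
\alpha\le\frac12:& y=x,& c=(\zeta,u),& T=X,&\bar y=\bar x .
\end{array}
\]
By Lemma \ref{l:vol}, the state equation reads $y=\bar y+T\kappa(\cdot,y,c)$ in both cases.

A \emph{generator} is a progressive random map $F_t(y)$, uniformly Lipschitz in $y$, with $F(0)\in L^2_\rho$. By Lemma \ref{l:op}, the map $f\mapsto F(\bar y+Tf)$ is a contraction for $\|\cdot\|_{\rho_\beta}$ when $\beta$ is large. We call its fixed point $f$ the \emph{drift} of $F$ and $y=\bar y+Tf$ the \emph{state}, with $x_0=\bar x_0+X_0f$. In particular each control $c$ has a unique state, and a finite cost $\J(c)$.

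For any $\tilde f\in L^2_\rho$, put $g=F(\bar y+T\tilde f)-\tilde f$. Then
\begin{equation}\label{e:stab}
\|f-\tilde f-g\|_\rho\le C\|Tg\|_\rho,\qquad\|f-\tilde f\|_\rho\le C\|g\|_\rho ,
\end{equation}
where $C$ depends on $F$ only through its Lipschitz constant $L$. Indeed, $r=f-\tilde f-g$ equals $F(\bar y+Tf)-F(\bar y+T\tilde f)$, so $|r|\le L|Tr|+L|Tg|$. The first term is absorbed in the norm $\|\cdot\|_{\rho_\beta}$.

Let $c^1,\dots,c^N$ be controls. Divide $[0,1)$ into consecutive intervals of lengths $\lambda_1,\dots,\lambda_N$, and let $\chi^j_n(t)$ indicate that the fractional part of $nt$ lies in the $j$th interval. The \emph{spike control} $c^{(n)}$ equals $c^j$ where $\chi^j_n=1$.

\begin{lemma}\label{l:mix}
Let $f$ and $y$ be the drift and state of $\sum_j\lambda_j\kappa(\cdot,\cdot,c^j)$, and put $g^j=\kappa(\cdot,y,c^j)$. The drift of $c^{(n)}$ is
\[
f^{(n)}=f+g_n+r_n,\qquad g_n=\sum_j(\chi^j_n-\lambda_j)g^j,\qquad\|r_n\|_\rho\to0 .
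\]
Moreover $\J(c^{(n)})\to h(x_0)+\sum_j\lambda_j\E\int_0^bw\,l(t,y,c^j)\,dt$.
\end{lemma}

\begin{proof}
For every Bochner integrable function $\Phi$,
\begin{equation}\label{e:RL}
\int_0^b(\chi^j_n(r)-\lambda_j)\Phi(r)\,dr\to0 ,
\end{equation}
as one sees by approximating $\Phi$ with step functions. Hence $X_0g_n\to0$, and $|(Tg_n)_t|_2\to0$ for a.e.\ $t$. The majorants of Lemma \ref{l:op} give $\|Tg_n\|_\rho\to0$ by dominated convergence. Now \eqref{e:stab} yields $\|r_n\|_\rho\to0$. Therefore $y^{(n)}\to y$ in $L^2_\rho$ and $x^{(n)}_0\to x_0$. By the growth of $l_y$ we may replace $y^{(n)}$ by $y$ in the running cost, and \eqref{e:RL} gives its limit.
\end{proof}

The dual of $L^2_\rho$ under the pairing $\E\int_0^b\langle\cdot,\cdot\rangle\,dt$ is $L^2_{1/\rho}$. Fubini's theorem and the It\^o isometry give
\[
(X^*\varphi)_t=\int_0^tK(t-s)^*\varphi_s\,ds,\qquad(Z^*\varphi)_t=\int_0^tK(t-s)^*\varphi_s\,dB_s ,
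\]
the second formula for $\alpha>\frac12$. Let $c^0$ be a control with drift $f^0$ and state $y^0$. With derivatives taken at $(y^0,c^0)$, consider
\begin{equation}\label{e:adj2}
\psi=-K(\cdot)^*h_x(x^0_0)+T^*(\kappa_y^*\psi-wl_y).
\end{equation}
Both $K(\cdot)^*h_x(x_0^0)$ and $wl_y$ lie in $L^2_{1/\rho}$. By Lemma \ref{l:op} and duality, $T^*$ has small norm for the weight $1/\rho_\beta$ when $\beta$ is large. So \eqref{e:adj2} has a unique solution in $L^2_{1/\rho}$. For $\alpha>\frac12$ this equation is \eqref{e:adj}. For $\alpha\le\frac12$ it is \eqref{e:adj} without the stochastic integral.

\begin{theorem}\label{t:var}
Let $c$ be a control, and let $\J^\lambda$ be the limiting cost in Lemma \ref{l:mix} for the controls $c^0,c$ with weights $1-\lambda,\lambda$. As $\lambda\downarrow0$,
\begin{equation}\label{e:var}
\J^\lambda=\J(c^0)-\lambda\,\E\int_0^b\big(\Ham(t,y^0,c,\psi)-\Ham(t,y^0,c^0,\psi)\big)dt+o(\lambda).
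\end{equation}
If $c^0$ is optimal, then $c^0_t$ maximizes $\Ham(t,y^0_t,\cdot,\psi_t)$ for a.e.\ $(t,\omega)$.
\end{theorem}

\begin{proof}
Put $\Delta\kappa=\kappa(\cdot,y^0,c)-\kappa(\cdot,y^0,c^0)$, and define $\Delta l$ likewise. Let $\dot f\in L^2_\rho$ solve the variational equation $\dot f=\kappa_yT\dot f+\Delta\kappa$. For $F^\lambda=(1-\lambda)\kappa(\cdot,\cdot,c^0)+\lambda\kappa(\cdot,\cdot,c)$, dominated convergence gives
\[
\|F^\lambda(y^0+\lambda T\dot f)-f^0-\lambda\dot f\|_\rho=o(\lambda).
\]
By \eqref{e:stab}, the drift of $F^\lambda$ is $f^0+\lambda\dot f+o(\lambda)$. For a fixed control, the running cost is locally Lipschitz and G\^ateaux differentiable in $y\in L^2_\rho$. Hence
\[
\J^\lambda=\J(c^0)+\lambda\langle h_x,X_0\dot f\rangle+\lambda\,\E\int_0^bw\big(\langle l_y,T\dot f\rangle+\Delta l\big)dt+o(\lambda).
\]
Pairing \eqref{e:adj2} with $\dot f$ and using the variational equation, we obtain
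\[
\E\int_0^b\langle\psi,\Delta\kappa\rangle\,dt=-\langle h_x,X_0\dot f\rangle-\E\int_0^bw\langle l_y,T\dot f\rangle\,dt .
\]
This proves \eqref{e:var}.

If $c^0$ is optimal, then $\J^\lambda\ge\J(c^0)$ by Lemma \ref{l:mix}, so the integral in \eqref{e:var} is nonpositive. Fix a control value $v$. Take $c=v$ on the set where $v$ gives a strictly larger Hamiltonian than $c^0$, and $c=c^0$ elsewhere. It follows that this set is null. Separability and continuity give one null set for all $v$.
\end{proof}

\subsection{Prescribing the volatility when $\alpha\le\frac12$}

In this subsection $\alpha\le\frac12$. A process has \emph{lag} $\theta>0$ if its value at each time $t$ is $\F_{t-\theta}$-measurable. A generator $F$ has lag $\theta$ if $F(x)$ does for each fixed $x\in H$. A progressive process is \emph{simple} if it takes finitely many values and has a positive lag.

The rectangles $(t_1,t_2]\times\Omega_0$ with $\Omega_0\in\F_{t_0}$ and $t_0<t_1$ generate the progressive $\sigma$-field up to null sets. Hence every progressive set can be approximated in measure by sets with simple indicators.

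For $0\le\gamma<1$ define
\[
[f]_\gamma^2=\int_0^b\!\!\int_0^r(r-s)^{-\gamma}|D_sf_r|_2^2\,ds\,dr,\qquad
\varpi_f(\tau)^2=\int_0^b|f_r-\E_{r-\tau}f_r|_2^2\,dr .
\]
Thus $\varpi_f(\tau)$ is the distance in $L^2$ from $f$ to the processes with lag $\tau$. The It\^o isometry and Fubini's theorem give
\begin{equation}\label{e:mod}
[f]_\gamma^2=b^{-\gamma}\varpi_f(b)^2+\gamma\int_0^b\tau^{-\gamma-1}\varpi_f(\tau)^2\,d\tau .
\end{equation}
We use the three exponents
\[
\gamma_0=1-2\alpha,\qquad\gamma_1=1-\alpha,\qquad\gamma_2=1-\alpha/2 .
\]
H\"older's inequality gives
\begin{equation}\label{e:int}
[f]_\gamma\le\|f\|^{1-\gamma/\gamma_2}\,[f]_{\gamma_2}^{\gamma/\gamma_2},\qquad 0\le\gamma<\gamma_2 .
\end{equation}

\begin{lemma}\label{l:reg}\leavevmode
\begin{enumerate}
\item[(i)] $\|\mathcal M_2f\|+\sup_{0\le\delta\le b}\|Z^\delta f\|\le C[f]_{\gamma_1}$. In particular, $\sup_\delta\|Z^\delta f_n\|\to0$ whenever $\|f_n\|\to0$ and $[f_n]_{\gamma_2}$ is bounded.
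\item[(ii)] $[\bar x+Xf]_{\gamma_2}\le C(1+[f]_{\gamma_0})$.
\item[(iii)] Let $F$ be a generator with lag $\theta$. Then $[F(x)]_\gamma\le C(1+\|x\|+[x]_\gamma)$ for all $x\in L^2$. The state and drift of $F$ satisfy $[x]_{\gamma_2}+[f]_{\gamma_2}\le C$. These constants depend on $F$ only through $\theta$ and bounds for its Lipschitz constant and $\|F(0)\|_\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $k(\tau)=\tau^{-\gamma_1}$ is integrable, the bound follows from the Cauchy--Schwarz inequality and \eqref{e:Kd}. The second statement follows from \eqref{e:int}.

(ii) We have $[\bar x]_{\gamma_2}\le C|\xi|_2$, because $\gamma_2<1$. Writing $k(\tau)^2=\tau^{\alpha/2-1}\tau^{3\alpha/2-1}$, we get for $s<t$
\[
|D_s(Xf)_t|^2\le C\int_t^b(r-t)^{3\alpha/2-1}|D_sf_r|^2\,dr .
\]
It remains to use $\int_s^r(t-s)^{-\gamma_2}(r-t)^{3\alpha/2-1}dt=C(r-s)^{-\gamma_0}$.

(iii) For $\tau\le\theta$ the process $F_r(\E_{r-\tau}x_r)$ has lag $\tau$, so $\varpi_{F(x)}(\tau)\le L\varpi_x(\tau)$. For $\tau>\theta$ we use $\varpi_{F(x)}(\tau)\le\|F(x)\|$. Then \eqref{e:mod} gives the first bound.

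The Picard iterates $x^{n+1}=\bar x+XF(x^n)$, starting from $0$, are bounded in $L^2$ and converge to the state. By (ii), the first bound, \eqref{e:int} and Young's inequality,
\[
[x^{n+1}]_{\gamma_2}\le C(1+[x^n]_{\gamma_0})\le C+\tfrac12[x^n]_{\gamma_2}.
\]
Fatou's lemma bounds $[x]_{\gamma_2}$, and the first bound then controls $[f]_{\gamma_2}$.
\end{proof}

We equip $\Uad$ with the metric
\[
d(u,u')=\E\int_0^b\rho(t)\big(1\wedge d_U(u_t,u'_t)+|\Theta(t,u_t)-\Theta(t,u'_t)|\big)dt .
\]
Fix a simple process $\zeta=\Pi\zeta$, and let $x^u$ be the state of $(\zeta,u)$ in Problem B. If $u$ is simple, then $\nabla x^u$ exists, by Lemmas \ref{l:reg} and \ref{l:vol}. The next lemma is the main step of the paper. Put $C_*=M\Gamma(\alpha)/\alpha$.

\begin{lemma}\label{l:step}
Let $u$ be simple, let $e=\Pi e\in L^2$ be $L_2^0$-valued, and let $\eta>0$. There is a simple control $u'$, equal to $u$ outside a deterministic set of times of measure at most $\eta$, such that $d(u',u)\le\eta$ and
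\[
\|\nabla(x^{u'}-x^u)-e\|\le\eta,\qquad\sup_{0\le\delta\le b}\|\nabla^\delta(x^{u'}-x^u)\|\le C_*\|e\|+\eta .
\]
\end{lemma}

\begin{proof}
Write $x=x^u$, let $f$ be its drift, and put $\Delta^v_t(\cdot)=\kappa(t,\cdot,\zeta_t,v)-\kappa(t,\cdot,\zeta_t,u_t)$.

\emph{Step 1: reduction to finite sums.}
Suppose $\varphi\in L^2$ is orthogonal to all processes $\phi\,\Delta^v(x)\otimes\mathbf e_j$ with $\phi$ real and simple. Then $\langle\varphi^j,\Delta^v(x)\rangle=0$ a.e., and by separability and continuity this holds simultaneously for all $j$ and $v$. By \eqref{e:span}, $\Pi\varphi=0$, so $\varphi$ is orthogonal to $e$. Hence $e$ lies in the closed span of these processes. As $\eta$ is arbitrary, it suffices to prove the conclusion, without requiring $\Pi e=e$, for
\[
e=\sum_{i=1}^mY^i\otimes\mathbf e_{j_i},\qquad Y^i=\phi^i\Delta^{v_i}(x),
\]
with $\phi^i$ simple. Let $R$ bound all $|\phi^i|$, and let $\theta$ be a common lag of $\zeta$, $u$ and the $\phi^i$.

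\emph{Step 2: a relaxed perturbation.}
For small $\eps>0$ put
\[
\Lambda=\tfrac14\log(1/\eps),\qquad p=\Lambda^{-1/4},\qquad a(\tau)=\frac{\Gamma(\alpha)}{\Lambda}\,\tau^{-\alpha}\,\mathbf 1_{[\eps^{5/4},\,\eps]}(\tau).
\]
Direct integration gives
\begin{equation}\label{e:a}
\int ak=\Gamma(\alpha),\qquad\int a^2\le\int\tau^{-\gamma_0}a^2=\Gamma(\alpha)^2p^4,\qquad\int\tau^{-\gamma_1}a^2\le C\eps^{-5\alpha/4}.
\end{equation}
The middle inequality uses $\gamma_0\ge0$, that is, $\alpha\le\frac12$. Define
\[
G^i_r=\int_0^ra(r-s)\,d\beta_{j_i}(s),\qquad\sigma^i=p\sin(G^i/p),\qquad\mu^i=pR+\phi^i\sigma^i\in[0,2pR].
\]
The process $G^i$ has lag $\eps^{5/4}$, and $G^i_r$ is independent of $\F_{r-\eps}$. We take $\eps$ so small that $2mRp\le1$.

For $Y\in L^2$ we claim that
\begin{equation}\label{e:prod}
[\sigma^iY]_\gamma^2\le2p^2[Y]_\gamma^2+2\|Y\|^2\int\tau^{-\gamma}a^2 .
\end{equation}
To see this, compare $\sigma^i_rY_r$ with $p\sin(\E_{r-\tau}G^i_r/p)\,\E_{r-\tau}Y_r$, which has lag $\tau$. The variable $G^i_r-\E_{r-\tau}G^i_r$ is independent of $\F_{r-\tau}$ and has variance at most $\int_0^\tau a^2$. Thus
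\[
\varpi_{\sigma^iY}(\tau)^2\le2p^2\varpi_Y(\tau)^2+2\|Y\|^2\int_0^\tau a^2,
\]
and \eqref{e:mod} gives \eqref{e:prod}.

Let $x^\eps$ and $f^\eps$ be the state and drift of the generator
\begin{equation}\label{e:Feps}
\kappa(t,\cdot,\zeta_t,u_t)+\sum_i\mu^i_t\Delta^{v_i}_t(\cdot).
\end{equation}
By \eqref{e:stab}, $\|x^\eps-x\|\le Cp$. By Lemma \ref{l:reg}(iii), $[x^\eps]_{\gamma_2}$ is finite. Write $f^\eps=g^\eps+\sum_i\sigma^iY^{i,\eps}$, where
\[
g^\eps=\kappa(\cdot,x^\eps,\zeta,u)+pR\sum_i\Delta^{v_i}(x^\eps),\qquad Y^{i,\eps}=\phi^i\Delta^{v_i}(x^\eps).
\]
These processes are obtained by applying to $x^\eps$ generators with the fixed lag $\theta$. So Lemma \ref{l:reg}(ii),(iii), together with \eqref{e:prod}, \eqref{e:a} and \eqref{e:int}, gives
\[
[x^\eps]_{\gamma_2}\le C(1+[f^\eps]_{\gamma_0})\le C(1+[x^\eps]_{\gamma_0})\le C+\tfrac12[x^\eps]_{\gamma_2},
\]
with constants independent of $\eps$. Therefore $[x^\eps]_{\gamma_2}$, $[g^\eps]_{\gamma_2}$ and $[Y^{i,\eps}]_{\gamma_2}$ stay bounded as $\eps\to0$. Also $g^\eps\to f$ and $Y^{i,\eps}\to Y^i$ in $L^2$. By Lemma \ref{l:reg}(i),
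\begin{equation}\label{e:g}
\sup_\delta\|Z^\delta(g^\eps-f)\|\to0 .
\end{equation}

\emph{Step 3: the effect on the volatility.}
Fix $i$ and omit it from the notation. Split $Y^\eps=\hat Y+\tilde Y$, where $\hat Y_r=\E_{r-\eps}Y^\eps_r$. Then $\E\tilde Y_r=0$ and $D_s\tilde Y_r=\mathbf 1_{s>r-\eps}D_sY^\eps_r$. Hence $[\tilde Y]_{\gamma_1}\le C$ and $\|\tilde Y\|^2\le C\eps^{\gamma_2}$. By \eqref{e:prod} and \eqref{e:a},
\begin{equation}\label{e:tilde}
[\sigma\tilde Y]_{\gamma_1}^2\le Cp^2+C\eps^{1-7\alpha/4}\to0 .
\end{equation}

The variable $\sigma_r$ has mean zero, and the Clark--Ocone formula gives
\[
\sigma_r=\int_0^ra(r-s)\pi_{s,r}\,d\beta_j(s),\qquad\pi_{s,r}=\E_s\cos(G_r/p).
\]
The integrand vanishes for $s<r-\eps$, and $\hat Y_r$ is $\F_{r-\eps}$-measurable. Therefore $D_s(\sigma_r\hat Y_r)=a(r-s)\pi_{s,r}\hat Y_r\otimes\mathbf e_j$. Extending processes by zero beyond $b$, we obtain
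\[
Z^\delta(\sigma\hat Y)_s=\int_0^\eps a(\tau)K^\delta(\tau)\,\pi_{s,s+\tau}\hat Y_{s+\tau}\,d\tau\otimes\mathbf e_j .
\]
For $s\ge r-\eps$, Jensen's inequality, independence and $|1-\cos x|\le|x|$ give
\[
|(1-\pi_{s,r})\hat Y_r|_2\le p^{-1}|G_r|_2|\hat Y_r|_2\le Cp|\hat Y_r|_2 .
\]
Moreover $\hat Y\to Y$ in $L^2$, and time translations are continuous in $L^2(dt\otimes\mathbb P)$. It follows that $\pi_{\cdot,\cdot+\tau}\hat Y_{\cdot+\tau}\to Y$ in $L^2$, uniformly in $\tau\le\eps$.

By \eqref{e:Kd} and \eqref{e:a}, $\int a\|K^\delta\|\le C_*$. Combining this with \eqref{e:g}, \eqref{e:tilde} and Lemma \ref{l:reg}(i), and summing over $i$, we find
\begin{equation}\label{e:relaxed}
\sup_{0\le\delta\le b}\|Z^\delta(f^\eps-f)-\mathcal K^{\delta,\eps}e\|\to0,\qquad\text{where }\ \mathcal K^{\delta,\eps}=\int_0^\eps a(\tau)K^\delta(\tau)\,d\tau .
\end{equation}
Here $\|\mathcal K^{\delta,\eps}\|\le C_*$, and $\mathcal K^{0,\eps}=\int akP_\alpha\to\Gamma(\alpha)P_\alpha(0)=I$ strongly.

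\emph{Step 4: return to ordinary controls.}
Fix $\eps$. All generators in this step have the lag $\theta\wedge\eps^{5/4}$ and satisfy common bounds. By Lemma \ref{l:reg}(iii), their states and drifts are uniformly bounded in $[\,\cdot\,]_{\gamma_2}$.

Replace $\mu^i$ in \eqref{e:Feps} by $\mu^{i,N}=\lfloor N\mu^i\rfloor/N$, and let $f^{\eps,N}$ be the new drift. By \eqref{e:stab} and Lemma \ref{l:reg}(i),
\begin{equation}\label{e:N}
\sup_\delta\|Z^\delta(f^{\eps,N}-f^\eps)\|\to0\qquad(N\to\infty).
\end{equation}
For $1\le j\le N$ define a simple control $u^j$ by
\[
u^j_t=v_i\quad\text{if }\ N\sum_{i'<i}\mu^{i',N}_t<j\le N\sum_{i'\le i}\mu^{i',N}_t,
\]
and by $u^j_t=u_t$ if there is no such $i$. The new generator equals $N^{-1}\sum_j\kappa(\cdot,\cdot,\zeta,u^j)$.

Apply Lemma \ref{l:mix} with $\lambda_j=1/N$. The spike controls $u^{(n)}$ are simple, and their drifts are $f^{(n)}=f^{\eps,N}+g_n+r_n$. Since $[g_n]_{\gamma_2}\le\sum_j[g^j]_{\gamma_2}<\infty$, the seminorms $[r_n]_{\gamma_2}$ are bounded. Hence $\sup_\delta\|Z^\delta r_n\|\to0$.

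For each $\delta\in[0,b]$, we have $\|Z^\delta g_n\|\to0$ by \eqref{e:RL} and dominated convergence, with majorant $C\sum_j\mathcal M_2g^j$. Furthermore,
\[
|(Z^\delta g_n-Z^{\delta'}g_n)_s|_2\le\sum_j\int_s^b|(K^\delta-K^{\delta'})(r-s)D_sg^j_r|_2\,dr .
\]
The right side does not depend on $n$, and it tends to zero in $L^2(ds)$ as $\delta'\to\delta$. So the maps $\delta\mapsto Z^\delta g_n$ are equicontinuous on $[0,b]$, and they converge uniformly. Thus
\begin{equation}\label{e:n}
\sup_\delta\|Z^\delta(f^{(n)}-f^{\eps,N})\|\to0\qquad(n\to\infty).
\end{equation}

Finally, $u^j=u$ for $j>2mRpN$. Hence $u^{(n)}=u$ outside the set $\mathcal I$ of times at which the fractional part of $nt$ is at most $2mRp$. This set has measure at most $2mRp(b+1)$. All the controls take values in one finite set, independent of $\eps$, $N$ and $n$. So $d(u^{(n)},u)\le C\int_{\mathcal I}\rho$, which tends to zero with $\eps$, uniformly in $N$ and $n$.

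Choose $\eps$ small, then $N$ large, then $n$ large, and put $u'=u^{(n)}$. Since $\nabla^\delta(x^{u'}-x^u)=Z^\delta(f^{(n)}-f)$, the required estimates follow from \eqref{e:relaxed}, \eqref{e:N} and \eqref{e:n}.
\end{proof}

\begin{theorem}\label{t:free}
Let $0<\alpha\le\frac12$, and let Assumptions \ref{a:1} and \ref{a:2} hold.
\begin{enumerate}
\item[(i)] Let $\zeta=\Pi\zeta$ and $u$ be simple, and let $\eta>0$. There is an admissible triple $(x',z',u')$ such that $\Pi z'=\zeta$, $d(u',u)\le\eta$, and $u'=u$ outside a deterministic set of times of measure at most $\eta$.
\item[(ii)] The pairs $(\Pi z,u)$ arising from admissible triples are dense among the controls of Problem B, for the metric $\|\zeta-\zeta'\|_\rho+d(u,u')$. The state and cost of Problem B are continuous for this metric, and Problems A and B have the same infimum.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with continuity. Let $(\zeta^n,u^n)\to(\zeta,u)$, and let $x$ be the state of the limit. Then $\kappa(\cdot,x,\zeta^n,u^n)\to\kappa(\cdot,x,\zeta,u)$ in measure. The squared norms are bounded by $C(|x|^2+|\zeta^n|^2+\Theta(\cdot,u^n))$, which is uniformly integrable for $\rho\,dt\otimes\mathbb P$. So the convergence holds in $L^2_\rho$. By \eqref{e:stab}, the states $x^n$ and their initial values converge. The costs converge by the same argument, using $|l|\le C(1+|x^n|^2+|\zeta^n|^2+\Theta(\cdot,u^n))$.

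(i) Put $u^1=u$ and $\eta_n=2^{-n}\eta$. Given a simple control $u^n$ with state $x^n=x^{u^n}$, define the defect
\[
e^n=-\zeta-\Pi\nabla x^n .
\]
Let $u^{n+1}$ be the control given by Lemma \ref{l:step} for $u^n$, $e^n$ and $\eta_n$. Then
\[
\|e^{n+1}\|=\|\Pi(e^n-\nabla(x^{n+1}-x^n))\|\le\eta_n ,
\]
and consequently
\begin{equation}\label{e:sum}
\sum_n\sup_{0\le\delta\le b}\|\nabla^\delta(x^{n+1}-x^n)\|\le\sum_n(C_*\|e^n\|+\eta_n)<\infty .
\end{equation}
By the Borel--Cantelli lemma, for a.e.\ $t$ the sequence $u^n_t$ is eventually constant. Its limit $u'$ is progressive, and it equals $u$ outside a deterministic set of measure at most $\eta$. Fatou's lemma gives $d(u^n,u')\le\sum_{j\ge n}\eta_j$. Hence $u'\in\Uad$, and $x^n\to x'=x^{u'}$ in $L^2_\rho$.

By \eqref{e:sum}, the maps $\delta\mapsto\nabla^\delta x^n$ converge uniformly on $[0,b]$. Each is continuous at $0$, so the limit is too. For $\delta>0$ the limit is $\nabla^\delta x'$, because $\nabla^\delta$ is bounded. Therefore $\nabla x'$ exists and equals $\lim_n\nabla x^n$. Since $e^n\to0$, the process $z'=-\nabla x'$ satisfies $\Pi z'=\zeta$. As $\kappa$ depends on $z$ only through $\Pi z$, the triple $(x',z',u')$ is admissible.

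(ii) We show that simple pairs are dense. For $\zeta$ this follows from the approximation of progressive sets noted above. For $u$, take a dense sequence $(v_i)$ in $U$, and replace $u_t$ by the first $v_i$ with
\[
d_U(v_i,u_t)+|\Theta(t,v_i)-\Theta(t,u_t)|<\eta .
\]
Next replace the values $v_i$ with $i>N$ by $v_1$. By dominated convergence this changes the control little in $d$ when $N$ is large. Finally, approximate the finitely many level sets by disjoint sets with simple indicators, using that each $\Theta(\cdot,v_i)$ is bounded.

The stated density now follows from (i). If $(x,z,u)$ is admissible, then $(\Pi z,u)$ is a control of Problem B with the same state and cost. Density and continuity give the equality of the infima.
\end{proof}

\subsection{The maximum principle}

\begin{theorem}\label{t:smp}
Let $\alpha\in(0,1)$, let Assumptions \ref{a:1} and \ref{a:2} hold, and let $(x^0,z^0,u^0)$ be an optimal triple of Problem A.
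\begin{enumerate}
\item[(a)] If $\alpha>\frac12$, then \eqref{e:adj} has a unique solution $\psi\in L^2_{1/\rho}$, and for a.e.\ $(t,\omega)$,
\begin{equation}\label{e:max}
\Ham(t,x^0_t,z^0_t,v,\psi_t)\le\Ham[t]\qquad\text{for all }v\in U .
\end{equation}
\item[(b)] If $\alpha\le\frac12$, let $\psi\in L^2_{1/\rho}$ be the unique solution of
\[
\psi_t=-K(t)^*h_x(x^0_0)+\int_0^tK(t-s)^*\Ham_x[s]\,ds .
\]
Then for a.e.\ $(t,\omega)$,
\begin{equation}\label{e:joint}
\Ham(t,x^0_t,z,v,\psi_t)\le\Ham[t]\qquad\text{for all }z\in L_2^0\text{ and }v\in U .
\end{equation}
In particular $\Ham_z[t]=0$, so that \eqref{e:adj} and \eqref{e:max} hold as well.
\end{enumerate}
For $\alpha\le\frac12$, the conclusion of (b) also holds if $(z^0,u^0)$ is the limit of $(\Pi z^n,u^n)$ along a minimizing sequence, in the metric of Theorem \ref{t:free}, and $x^0$ is its state in Problem B. This limit need not be admissible.
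\end{theorem}

\begin{proof}
Part (a) is Theorem \ref{t:var}. Let $\alpha\le\frac12$. By Theorem \ref{t:free}(ii), the pair $(\Pi z^0,u^0)$ is optimal for Problem B, both for an optimal triple and for a limit of a minimizing sequence. Theorem \ref{t:var} gives \eqref{e:joint} for all $z=\Pi z$. It then holds for all $z$, because $\Ham$ depends on $z$ only through $\Pi z$. The derivative $\Ham_z$ vanishes at the maximum point $z^0_t$.
\end{proof}

\begin{remark}
If \eqref{e:AM} is solvable for every control, as is presupposed in \cite{AM}, then by Proposition \ref{p:rigid} and uniqueness it defines the same control problem as \eqref{e:state}. Part (a) is then the maximum condition of \cite[Theorem 3.3]{AM}, with a pathwise Hamiltonian. The adjoint equation (4) of \cite{AM} differs from \eqref{e:adj} in its free term, signs, adjoint operators and weight. A correction is necessary. Take $H=U=\R$, $A=0$, $\xi=0$, $\kappa=v$, $h(x)=x$ and $l=v^2/2$. The optimal control is $-K/w$, so the maximum condition forces $\psi=-K$, whereas the equation in \cite{AM} gives a constant.
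\end{remark}

In the next two examples $\alpha\le\frac12$, $H=V=\R$, $A=0$, and $B$ is a scalar Brownian motion.

\begin{example}[The joint condition is strictly stronger]
Let $U=\{0,1\}$, $h(x)=x$, $l=0$ and $\kappa=v+1+\cos z$, and let $D\xi$ be bounded. The assumptions hold, and Theorem \ref{t:free} gives $\inf\J=\E\xi$. Here $\psi=-K$, so \eqref{e:joint} forces $u^0=0$ and $\cos z^0=-1$. The drift then vanishes and $z^0=-D\xi$. Thus an optimal triple exists exactly when $\cos D_t\xi=-1$ a.e., as for $\xi=\pi B_b$.

For $\xi=0$, the admissible triple with $u=0$ and $z=0$ satisfies \eqref{e:adj} and \eqref{e:max}. It violates \eqref{e:joint}, and it is not optimal.
\end{example}

\begin{example}[The spanning condition cannot be dropped]
Let $\kappa=0$, $h=0$, $l=z^2$ and $\xi=B_b$. All the assumptions hold except \eqref{e:span}. Every admissible triple is optimal and has $z^0=-1$, so $\Ham_z[t]=2w(t)$. Hence \eqref{e:joint} fails, and the stochastic integral in \eqref{e:adj} does not exist.
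\end{example}

\section{Backward Linear Quadratic Problem}

We now compute the value of an LQ problem for every $\alpha\in(0,1)$, without assuming \eqref{e:span}. Let $H$ and $U$ be Euclidean spaces, let $B$ be a scalar Brownian motion, and let $\kappa=\sB v$ for a matrix $\sB$. Assume $q\in L^2_\rho$. We minimize
\begin{equation}\label{e:lq}
\J=\E\int_0^bw(t)\big(|z_t|^2+|u_t|^2\big)dt
\end{equation}
over admissible triples, defined with $\Pi=I$.

\subsection{A truncated Kalman subspace}

Define
\[
V_\alpha=\sum_{j\ge0:\ (j+1)\alpha\le1/2}\operatorname{Ran}(A^j\sB),
\]
so that $V_\alpha=\{0\}$ for $\alpha>\frac12$. For $s<b$ and $\theta>0$ put
\[
\mathcal G^\theta_s=\int_{(s+\theta)\wedge b}^b\frac{w(s)}{w(r)}K(r-s)\sB\sB^*K(r-s)^*\,dr,\qquad R^\theta_s=(I+\mathcal G^\theta_s)^{-1}.
\]
As $\theta\downarrow0$, the matrices $R^\theta_s$ decrease to a matrix $R_s\ge0$, and $\langle\mathcal G^\theta_sc,c\rangle$ increases to a limit $g_s(c)\in[0,\infty]$. We have
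\begin{equation}\label{e:series}
K(\tau)=\sum_{j\ge0}\frac{A^j\tau^{(j+1)\alpha-1}}{\Gamma((j+1)\alpha)} .
\end{equation}
The first nonzero term of $\sB^*K(\tau)^*c$ decides its square integrability at $0$. Hence $g_s(c)<\infty$ if and only if $c\perp V_\alpha$.

\subsection{The optimal value}

\begin{theorem}\label{t:lq}
In the setting of this section, $\ker R_s=V_\alpha$ for all $s<b$, and
\[
\inf\J=\E\int_0^bw(s)\langle R_sq_s,q_s\rangle\,ds .
\]
The infimum vanishes for all terminal values with $q\in L^2_\rho$ if and only if $V_\alpha=H$. If $\alpha>\frac12$, it is attained by
\[
u^0_r=-\frac1{w(r)}\int_0^rw(s)\,\sB^*K(r-s)^*R_sq_s\,dB_s,\qquad z^0_s=-R_sq_s .
\]
\end{theorem}

\begin{proof}
For $\theta'<\theta$ and $y\in H$ we have $\langle(I+\mathcal G^\theta_s)R^{\theta'}_sy,R^{\theta'}_sy\rangle\le\langle R^{\theta'}_sy,y\rangle$. Letting $\theta'\to0$ and then $\theta\to0$ gives
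\begin{equation}\label{e:R}
|R_sy|^2+g_s(R_sy)\le\langle R_sy,y\rangle .
\end{equation}
So $\operatorname{Ran}R_s\subset V_\alpha^\perp$, that is, $V_\alpha\subset\ker R_s$. Conversely, if $R_sy=0$ and $c\perp V_\alpha$, then
\[
\langle y,c\rangle^2\le\langle R^\theta_sy,y\rangle\big(|c|^2+g_s(c)\big)\to0 .
\]
Thus $\ker R_s=V_\alpha$.

For the upper bound, take the control with mean zero and
\[
D_su^\theta_r=-\frac{w(s)}{w(r)}\,\sB^*K(r-s)^*R^\theta_sq_s\,\mathbf 1_{s<r-\theta}.
\]
It has bounded second moments, and $\mathcal M_2(\sB u^\theta)$ is square integrable. Lemma \ref{l:vol} gives
\[
z=-q+\mathcal G^\theta R^\theta q=-R^\theta q\in L^2_\rho ,
\]
so the triple is admissible. By the It\^o isometry, its cost is
\[
\E\int_0^bw\big(|R^\theta q|^2+\langle\mathcal G^\theta R^\theta q,R^\theta q\rangle\big)ds=\E\int_0^bw\langle R^\theta q,q\rangle\,ds .
\]
Now let $\theta\downarrow0$. If $\alpha>\frac12$, the same computation applies with $\theta=0$. It shows that $u^0\in L^2_w$ and that $u^0$ has the stated cost.

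For the lower bound, let $(x,z,u)$ be admissible, and let $P$ be the orthogonal projection onto $V_\alpha^\perp$. By \eqref{e:series}, $\|PK(\tau)\sB\|\le C\tau^{\alpha'-1}$ for some $\alpha'\in(\frac12,1)$. The proof of Lemma \ref{l:vol} therefore gives
\[
Pz_s=-Pq_s-\int_s^bPK(r-s)\sB D_su_r\,dr .
\]
Put $c_s=R_sq_s$, so that $Pc_s=c_s$. Using $|z_s|^2\ge-2\langle z_s,c_s\rangle-|c_s|^2$, completing the square in $D_su_r$, and applying \eqref{e:R}, we get
\[
w(s)|z_s|^2+\int_s^bw(r)|D_su_r|^2dr\ \ge\ w(s)\big(2\langle q_s,c_s\rangle-|c_s|^2-g_s(c_s)\big)\ \ge\ w(s)\langle R_sq_s,q_s\rangle .
\]
The integral of the left side over $(s,\omega)$ is at most $\J$. This proves the formula for the infimum.

If $V_\alpha=H$, then $R=0$ and the infimum vanishes. Otherwise take $\xi=yB_b$ with $y\notin V_\alpha$. Then $q_s=S_\alpha(b-s)y\notin V_\alpha$ for $s$ near $b$, so the infimum is positive.
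\end{proof}

\begin{remark}[The threshold is sharp]
Take $H=U=\R$, $A=0$, $\sB=1$ and $\xi=B_b$, so that \eqref{e:span} holds with $V=H$. For every $\alpha>\frac12$, Theorem \ref{t:lq} gives an optimal triple with $z^0_s=-R_s\ne0$. The Hamiltonian is maximal in $z$ only at $z=0$. Hence \eqref{e:joint} fails for every $\alpha\in(\frac12,1)$.
\end{remark}

\section*{Conclusion}

For the fractional backward system \eqref{e:state} we have obtained the following results.

$\bullet$ For $\alpha>\frac12$, under Assumptions \ref{a:1} and \ref{a:2}(i), the system is well posed and the classical SMP holds on any separable metric control set.

$\bullet$ For $\alpha\le\frac12$, under Assumptions \ref{a:1} and \ref{a:2}(ii), the relation between $z$ and $x$ has no effect on the optimal value. Optimal triples maximize the Hamiltonian jointly in $z$ and the control.

$\bullet$ In the finite-dimensional LQ problem \eqref{e:lq}, the volatility can be removed at arbitrarily small cost exactly in the span of the directions $A^j\sB$ with $(j+1)\alpha\le\frac12$.

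It remains open whether the last statement has a nonlinear counterpart that weakens \eqref{e:span}.

\end{document}
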